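# A 1.287-Approximation Algorithm for the Network Steiner Tree Problem in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for the Steiner tree problem in undirected graphs with performance ratio 1.287 and runtime $m\cdot 2^{O(\sqrt{\log n\log\log n})}$. Here the graph has $n$ vertices, $m$ edges and word-size integer lengths. The best ratio with a published proof, $1.287488+\varepsilon$, was obtained by an algorithm whose runtime is a polynomial of very high degree.

## 1 Introduction

Let $G(V,E,d)$ be a connected undirected graph with $n$ vertices, $m$ edges and positive lengths $d$, and let $S\subseteq V$ be a set of *terminals*. The Network Steiner tree problem (NSP) is to find a shortest tree containing $S$. We write $s$ for its length. An algorithm has *performance ratio* $\alpha$ if its output is never longer than $\alpha s$. No polynomial algorithm has a ratio below $96/95$ unless P = NP [5].

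The minimum spanning tree heuristic has ratio 2, and Mehlhorn [14] implemented it in time $O(m+n\log n)$. Zelikovsky [19] obtained $11/6$, and Berman and Ramaiyer [3] obtained $16/9$. Karpinski and Zelikovsky [11] reached 1.757 without increasing the order of the runtime. Later ratios, 1.55 [16], $\ln4+\varepsilon$ [4, 18] and $\ln 4-3\cdot10^{-6}$ [8], come from algorithms that examine all $k$-tuples of terminals for a large constant $k$.

The closest earlier work is by Li, Zeng, Zhang and Zhang [13]. They prove the ratio $1.287488+\varepsilon$ by rounding a linear program which again has a variable for every $k$-tuple. In a footnote they also report a computer-verified analysis giving $1.27913+\varepsilon$, which their paper does not contain.

The second result of [11], the ratio 1.267 in the rectilinear plane, has been superseded by approximation schemes [2, 12, 15]. We consider only NSP. Lengths are integers of $O(1)$ machine words, and $W$ stands for a factor $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.

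**Theorem 1** *NSP has a deterministic algorithm with performance ratio $1.287$ and runtime $mW$.*

The main gain is in the runtime, although the hidden constants are far too large for practical use. The gain in the ratio is small. It passes the bound proved in [13], but not the one reported in their footnote.

Section 2 recalls the rounding of [13]. Section 3 shows how to obtain its guarantee in almost linear time. Sections 4 and 5 bound that guarantee by 1.2865. This analysis does not use Appendix A of [13], and we claim no priority for ideas that the two may share.

## 2 The Rounding of Li, Zeng, Zhang and Zhang

Apart from the runtime in Lemma 1, this section follows [13].

A *bounded instance* is a connected graph $H$ with nonnegative lengths, a root $r$ and a set $R$ of $N$ terminals. Each terminal is joined to $r$ by an edge of length $\Lambda$, a constant. Let $\mathrm{opt}(H)$ be the length of a shortest tree containing $R\cup\{r\}$, and let $|H|$ be the size of $H$.

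A *column* is a rooted tree $T$ in which the root has one child and every other inner node has two. Its nodes are mapped to vertices of $H$: the root to $r$, and the leaves one-to-one onto a set $J\subseteq R$. Each edge has a length at least the distance between the images of its ends, and $c(T)$ is the total length. Every tree in $H$ containing $J\cup\{r\}$ gives a column that is no longer, if we allow edges of length zero.

For $U\subseteq R$, let $f_T(U)$ be the least length of a set of edges of $T$ that joins each leaf in $U$ to the root or to a leaf outside $U$.

Give weights $x_j>0$ to finitely many columns $T_j$ with leaf sets $J_j$, and put
$$\mu(B)=\sum_{j:\,J_j\cap B\neq\emptyset}x_j,\qquad \sigma(B)=\sum_{j:\,B\subseteq J_j}x_j .$$
The weighting is *feasible* if $\mu(\{v\})=1$ for all $v\in R$, and
$$\mu(B)+\sigma(B)\ge2\quad\text{for every nonempty } B \text{ contained in some } J_j. \tag{1}$$
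Its *cost* is $\sum_j x_jc(T_j)$.

Each column gets an independent exponential clock of rate $x_j$. Let $U_t$ be the set of terminals in no column that has rung by time $t$. We call them *uncovered*. When $T_j$ rings, we pay $f_{T_j}(U)$ to connect its currently uncovered leaves. We call $\alpha\ge1$ *admissible* if, for every feasible weighting and each of its columns $T$,
$$\int_0^\infty \mathbb E f_T(U_t)\,dt\le\alpha\, c(T). \tag{2}$$

**Lemma 1** *Let $\alpha$ be admissible. Consider a feasible weighting in which columns have $O(1)$ leaves and each terminal is in $O(1)$ columns. A tree containing $R\cup\{r\}$, of length at most $\alpha$ times the cost, can be found deterministically in time $O(|H|\log|H|)$.*

**Proof.** Write $f_j=f_{T_j}$. Put $\Phi_i(U)=\int_0^\infty\mathbb Ef_i(U\cap U_t)\,dt$ and $\Phi=\sum_i x_i\Phi_i$. Conditioning on the first ring that meets $U\cap J_i$ gives
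$$f_i(U)=\sum_jx_j\bigl(\Phi_i(U)-\Phi_i(U\setminus J_j)\bigr).$$
This recurrence computes each $\Phi_i$ in constant time. Multiply it by $x_i$ and sum over $i$. It follows that, for $U\ne\emptyset$, some column meeting $U$ satisfies $f_j(U)\le\Phi(U)-\Phi(U\setminus J_j)$.

Starting from $U=R$, repeatedly buy the forest of such a column and remove $J_j$ from $U$. A purchase affects the test for only $O(1)$ columns, so the process takes linear time. The forests connect $R$ to $r$, and their total length is at most $\Phi(R)\le\alpha\sum_j x_jc(T_j)$. Mehlhorn's algorithm [14], applied to the images of the nodes connected to $r$, returns a tree in $H$ that is no longer. ◇

## 3 The fast algorithm

**Theorem 2** *For every admissible $\alpha$ and fixed $\varepsilon>0$, NSP has a deterministic algorithm with performance ratio $\alpha+\varepsilon$ and runtime $mW$.*

We split $G$ into bounded instances of linear total size. In each of them we find a sparse feasible weighting without listing the columns, and then apply Lemma 1.

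### 3.1 Bands of lengths

The reduction to bounded instances by shifted thresholds is due to [13], where each instance uses a copy of $G$. We use the Voronoi regions of [14] to make the total size linear.

For $u\in V$, let $t(u)$ be a nearest terminal and $h(u)$ its distance. The *bridge* of an edge $e=uv$ is the walk $t(u),u,v,t(v)$ of length
$$\lambda(e)=h(u)+d(e)+h(v)\ge2h(u).$$
The classes of terminals connected by bridges of length at most $z$ are the *$z$-clusters*. Let $\nu(z)+1$ be their number.

Fix a terminal $r_0$, an integer $w\ge1$ and a *shift* $j\in\{0,\dots,w-1\}$. Put $z_i=2^{j+wi}$ for $i\in\mathbb Z$. With $a=z_i$ and $b=z_{i+1}$, the graph $H_i$ is built as follows.

- Take the edges with $a<\lambda(e)\le2b$, together with their ends.
- Join each such end $u$, by an edge of length $h(u)$, to a new vertex that represents the $a$-cluster of $t(u)$.
- Let the $a$-cluster of $r_0$ be the root. The other $N_i$ represented clusters are the terminals. Join each of them to the root by a *root edge* of length $b$.

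We skip $i$ if no edge of $G$ qualifies. After division of its lengths by $a$, $H_i$ is a bounded instance with $\Lambda=2^w$. Each edge of $G$ occurs in at most two of the $H_i$. All of them are built in time $O(m\log n)$ by Dijkstra's algorithm, sorting and union–find.

**Lemma 2** *Solutions of the $H_i$ can be turned, in time $O(m\log n)$, into a Steiner tree no longer than their total length. For every shift, $\sum_iz_iN_i\le4s$. For some shift, $\sum_i\mathrm{opt}(H_i)\le(1+13/w)s$.*

**Proof.** Suppose that the solution of $H_i$ has $g$ root edges, and delete them. At most $g+1$ components contain clusters. Scan the bridges with $a<\lambda\le b$, and add each one that joins two of these components. At most $g$ are added, so the length does not grow. Replace each edge to a cluster by the path from $u$ to $t(u)$ in the shortest path forest. By induction on $i$, the union of the results connects every $z_i$-cluster, and finally $S$.

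Fix an optimal tree $O$. A *crossing at $z$* is an edge $e\in O$ together with an end $u$ such that $2h(u)\le z<\lambda(e)$. Let $C(z)$ be the number of crossings. The two intervals belonging to $e$ have total length $2d(e)$, so $\int_0^\infty C=2s$.

Delete from $O$ the edges with $\lambda>z$. If anything is deleted, every component containing a terminal contains the end $u$ of a crossing. Hence at most $C(z)+1$ components contain terminals. The terminals of one component lie in one $z$-cluster, so $\nu\le C$. Since $\nu$ is nonincreasing,
$$\sum_{l\in\mathbb Z}2^l\nu(2^l)\le2\int_0^\infty\nu\le4s. \tag{3}$$
As $N_i\le\nu(z_i)$, the second claim follows.

For $\theta\in[1,2)$, choose in $H_i$:

- the set $F_i$ of edges of $O$ with $\theta a<\lambda\le\theta b$;
- the edge to a cluster at each end $u$ of an edge of $F_i$ with $2h(u)\le\theta a$;
- at most $\nu(a)$ bridges, of length at most $2a$ each, connecting the $a$-clusters inside every $\theta a$-cluster.

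Suppose two terminals are joined in $O$ by edges with $\lambda\le\theta b$. On this path every maximal stretch of $F_i$ begins and ends at vertices with $2h\le\theta a$. Every other edge $uv$ has $t(u)$ and $t(v)$ in one $\theta a$-cluster. So the $a$-clusters of the two terminals are equal or connected by the chosen edges. Thus $C(\theta b)$ root edges complete a solution, and
$$\mathrm{opt}(H_i)\le d(F_i)+\tfrac12\theta a\,C(\theta a)+2a\,\nu(a)+\theta b\,C(\theta b).$$

The sets $F_i$ partition $O$. For a uniform shift and a uniform $\log_2\theta\in[0,1)$, the expectation of $\sum_i\theta z_iC(\theta z_i)$ is $2s/(w\ln2)$. By (3), that of $\sum_iz_i\nu(z_i)$ is at most $4s/w$. Finally, $3/\ln2+8<13$. ◇

### 3.2 A sparse feasible weighting

**Lemma 3** *For fixed $\Lambda\ge1$ and $0<\eta\le1$, one can find in time $|H|W$ a feasible weighting of cost at most $\mathrm{opt}(H)+\eta N$. Its columns have $O(1)$ leaves, and each terminal is in $O(1)$ columns.*

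**Proof.** Let $k\ge4\Lambda/\eta$ be an even constant. By [13, Lemma 4.1], $R$ can be partitioned into sets of size at most $k$ spanned by edge-disjoint subtrees of an optimal tree. Every set has more than $k/2$ elements, except possibly one whose subtree contains $r$. Adding root edges, and taking a shortest column for each set, gives columns $\mathcal P$ that partition $R$ and have total length at most $\mathrm{opt}(H)+\eta N/2$. From now on columns have at most $k$ leaves.

*Rows.* For $B\subseteq R$ with $3\le|B|\le k$, put
$$\pi_B(J)=\min\{(|J\cap B|-1)^+,\,|B|-2\}.$$
If every terminal has total weight 1, then $\mu(B)+\sigma(B)=|B|-\sum_jx_j\pi_B(J_j)$. For $|B|\le2$, condition (1) then holds automatically.

Put $\delta=\eta/(26k\Lambda)$. We use two kinds of rows.

- A terminal $v$ has coefficient 1 in the columns containing it, and threshold 1.
- A set $B$ has coefficient $\pi_B(J)/(|B|-2)$ in a column with leaf set $J$, and threshold $1+3\delta$.

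Nonzero coefficients lie in $[1/k,1]$. The *load* $\ell_i$ of row $i$ is the weighted sum of its coefficients, and $\tau_i$ denotes its threshold. Giving weight 1 to each column of $\mathcal P$ makes all loads at most 1.

The *gain* of a column $T$ with leaf set $J$ is $\Lambda|J|-c(T)$. With $M=2k^2\Lambda/\delta$, we increase the concave function
$$F(x)=\sum_jx_j\,\mathrm{gain}(T_j)-\frac M2\sum_i\bigl((\ell_i-\tau_i)^+\bigr)^2 .$$
The *price* of row $i$ is $M(\ell_i-\tau_i)^+$. Let $Y(J)$ be the sum over rows of price times coefficient. The partial derivative of $F$ for a column is its *slope*, $\mathrm{gain}(T)-Y(J)$.

*Few rows matter.* We maintain $\ell_i\le\tau_i+\delta$ for all rows. Call a pair of terminals *heavy* if the columns containing both have total weight at least $\delta$. The graph $\Gamma$ of heavy pairs has degree at most $\Delta=\lceil2k/\delta\rceil$. For distinct $u,v\in B$,
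$$\pi_B(J)\le|J\cap B\setminus\{u,v\}|+\mathbf 1[u,v\in J].$$
Terminal loads are at most $1+\delta$, so a set of load at least $1+2\delta$ is a clique of $\Gamma$. Each terminal is in at most $2^\Delta$ cliques.

*Rounds.* Fix an integer $D\ge Mk^32^\Delta/\delta$. We keep a multiset of columns, each of weight $1/D$, initially empty. A round has three steps.

1. Find a family $\mathcal F$ of columns with disjoint leaf sets and slopes at least $\delta$, whose leaves meet every column of slope at least $2\delta$. Stop if $|\mathcal F|<\delta N/k$.
2. Add $\mathcal F$.
3. Scan the multiset, removing each column whose current slope is at most $-\delta$.

Step 2 raises a load by at most $k/D\le\delta/2$. A row whose load rises has a nonzero coefficient in a column of positive slope. Its price was therefore at most $k^2\Lambda$, and its load at most $\tau_i+\delta/2$. So the invariant is preserved.

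The penalty changes in at most $k2^\Delta|\mathcal F|$ rows. Hence Step 2 increases $F$ by at least
$$|\mathcal F|\Bigl(\frac\delta D-\frac M2\cdot\frac{k^2}{D^2}\cdot k2^\Delta\Bigr)\ge\frac{\delta|\mathcal F|}{2D}.$$
The same estimate shows that each removal increases $F$. Removals only lower prices, so all remaining slopes exceed $-\delta$ after Step 3.

The total weighted gain is at most $2\Lambda N$. Therefore there are $O(1)$ rounds. Each terminal is in at most $2D$ columns, so computing the positive prices and performing Steps 2 and 3 take time $O(N)$. Step 1 is Lemma 5 below.

*The cost.* At the stop, fewer than $\delta N$ columns of $\mathcal P$ have slope at least $2\delta$, and every slope is at most $k\Lambda$. Also $\sum_j x_j\le2N$. By concavity,
$$\sum_{T\in\mathcal P}\mathrm{gain}(T)\le F(x)+\sum_{T\in\mathcal P}\mathrm{slope}(T)-\sum_jx_j\,\mathrm{slope}(T_j)\le F(x)+(4+k\Lambda)\delta N.$$
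Divide the weights by $1+4\delta$, so that all loads are at most 1. Then raise each terminal load to 1 with the one-leaf column of length $\Lambda$, which has coefficient zero in every set row. The result is feasible. Its cost is $\Lambda N$ minus its weighted gain, which is at most
$$\sum_{T\in\mathcal P}c(T)+(4+k\Lambda+8\Lambda)\delta N\le\mathrm{opt}(H)+\eta N. \qquad ◇$$

### 3.3 Finding the columns

We first shorten paths to few edges. The following hopset construction is known [7, 10], and its derandomization follows [17]. We include the proof in the form needed here.

**Lemma 4** *For fixed $0<\xi\le1$, one can add edges to $H$ in time $|H|W$, each as long as the distance between its ends, with the following property. Any $u,v$ are joined by a walk of at most $\beta\le W$ edges and length at most $(1+\xi)\,\mathrm{dist}(u,v)$.*

**Proof.** Let $H$ have $n'$ vertices. Put $I=\lceil\sqrt{\log n/\log\log n}\,\rceil$ and $L=\lceil n'^{1/I}(1+\ln n')\rceil$, and let $A_0$ be the vertex set.

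Given $A_i$, join every vertex to its $L$ nearest vertices of $A_i$, or to all of them if there are fewer. Dijkstra's algorithm with $L$ labels per vert finds these in time $O(L|H|\log|H|)$. If $|A_i|\le L$, put $A_{i+1}=\emptyset$ and stop. Otherwise let $A_{i+1}\subseteq A_i$ be a greedy hitting set of the lists. Its size is at most $|A_i|(1+\ln n')/L$, so we stop at some $i<I$.

Put $\gamma=\xi/(8I)$. We claim that for all $u,v$ at distance $l$ and each level $i$, one of the following holds:

(a) some $u$–$v$ walk has at most $\beta_i$ edges and length at most $(1+8i\gamma)l$;

(b) $\mathrm{dist}(u,A_{i+1})\le2l$.

For $i=0$, take $\beta_0=1$. Either $v$ is on the list of $u$, or the whole list is within distance $l$.

For $i>0$, cut a shortest path into at most $1/\gamma+1$ pieces of length at most $\gamma l$, separated by single edges. If all pieces satisfy (a) at level $i-1$, concatenate their walks. Otherwise let $u'$ be the start of the first failing piece and $v'$ the end of the last. Their nearest vertices $a,b\in A_i$ are within distance $2\gamma l$.

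If $b$ is on the level-$i$ list of $a$, replace the part from $u'$ to $v'$ by $u',a,b,v'$. This adds at most $8\gamma l$, and gives (a) with $\beta_i=O(\beta_{i-1}/\gamma)$. If not, then $\mathrm{dist}(a,A_{i+1})\le\mathrm{dist}(a,b)$, so $\mathrm{dist}(u,A_{i+1})\le(1+6\gamma)l\le2l$.

At the last level (b) is impossible. Both $L$ and $\beta=O(1/\gamma)^I$ are bounded by $W$. ◇

The price $Y(J)$ is not additive over terminals. We handle this by a variant of color coding [1].

**Lemma 5** *Step 1 can be performed in time $|H|W$.*

**Proof.** *Colorings.* Number the terminals in binary, and put $K=k(\Delta+1)$. Consider all colorings $R\to\{0,\dots,k\}$ that depend on only $K$ bit positions. There are polylogarithmically many. Any $K$ numbers are distinguished by $K$ positions. So for each $J$ with $|J|\le k$, some coloring gives $J$ distinct nonzero colors and gives color 0 to all its $\Gamma$-neighbors outside $J$.

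Fix a coloring, and consider the subgraph of $\Gamma$ induced by the terminals of nonzero color. Keep only its components in which all colors are distinct. The *signature* of a component is its color set, together with the value of $Y$ on each of its subsets, indexed by colors. Loads are bounded multiples of $1/(D\,k!)$, so there are $O(1)$ possible signatures.

A *pattern* is a set of signatures with disjoint color sets. Its *price* is the sum of their values on the full color sets. A set $J'$ *fits* the pattern if it consists of exactly one terminal for each color of the pattern, taken from a component whose signature is the one in the pattern containing that color.

Sets with a positive price are cliques, so $Y$ is additive over different components. Also $\pi_B(J_1)+\pi_B(J_2)\le\pi_B(J_1\cup J_2)$ for disjoint $J_1,J_2$, so $Y$ is superadditive. A fitting set may spread the colors of one signature over several components, but by superadditivity this cannot raise $Y$. Hence $Y(J')$ is at most the price of the pattern. Conversely, every $J$ with $|J|\le k$ fits, under a suitable coloring, a pattern of price exactly $Y(J)$.

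*Trees.* Apply Lemma 4 with $\xi=\delta/(2k\Lambda)$. Round each edge length up to a positive multiple of $\delta/(4k\beta)$. A column of positive slope has length at most $k\Lambda$ and fewer than $2k$ edges. Replacing its edges by the walks of Lemma 4, with rounded lengths, adds at most $\delta$. Only $O(\beta)$ rounded values are at most $k\Lambda$.

For a coloring and a pattern, we evaluate the Dreyfus–Wagner recurrence [6] as a monotone circuit. It has a gate $(v,C,l)$ for each vertex $v$, nonempty set $C$ of pattern colors and rounded value $0\le l\le k\Lambda$. The gate is true in three cases:

- $C$ is one color, and $v$ is an unused terminal of that color with the required signature;
- $(u,C,l-l_{uv})$ is true for some edge $uv$ of rounded length $l_{uv}$;
- $(v,C_1,l_1)$ and $(v,C\setminus C_1,l-l_1)$ are true for some $l_1$ and some nonempty $C_1\subsetneq C$.

The circuit is acyclic and has size $|H|W$. Let $C^*$ be the set of all pattern colors. Let $l^*$ be the largest rounded value not exceeding $\Lambda|C^*|-\text{price}-\delta$, and skip the pattern if there is none.

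While $(r,C^*,l^*)$ is true, trace a witness through $O(\beta)$ gates. Suppressing its nodes with one child, other than the root, gives a column of slope at least $\delta$. Add it to $\mathcal F$ and mark its leaves as used. Gates change only from true to false. By keeping a list of true inputs at each gate, we perform all updates in time linear in the size of the circuit.

Do this for all colorings and patterns in turn, keeping the marks. If a column of slope at least $2\delta$ had no used leaf at the end, the output gate for its coloring and pattern would have remained true. ◇

**Proof of Theorem 2.** For each shift, apply Lemmas 3 and 1 to every scaled $H_i$, and combine the solutions by Lemma 2. The best of the $w$ trees has length at most $\alpha(1+13/w+4\eta)s$. Choose $w$ large and $\eta$ small. ◇

## 4 The Cost of Rounding in a Tree

Fix a feasible weighting, a column $T$ and a time $t$. Put $q=e^{-t}$, $p=1-q$ and $U=U_t$. The set $U$ is an increasing function of the independent events that the columns have not yet rung. By Harris's inequality [9], events increasing in $U$ are positively correlated.

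For a non-root node $v$, let $c_v$ be the length of the edge above it, $B_v$ the set of leaves below it, and $\sigma_v=\sigma(B_v)\in[0,1]$. As in [13], feasibility gives
$$\Pr[B_v\cap U\ne\emptyset]\le q^{\sigma_v},\qquad\Pr[B_v\subseteq U]\le q^{2-\sigma_v}. \tag{4}$$

Let $h_v$ be the distance from $v$ to the nearest leaf below it. At an inner node, number the children 1 and 2 so that $h'_1\le h'_2$, where $h'_i=h_i+c_i$. Then $h_v=h'_1$. The *representative* of $v$ is the leaf reached by always taking child 1.

The *imbalance* of $T$ is $X=\sum(h'_2-h'_1)$, summed over the inner nodes other than the root. The paths from these nodes to the representatives of their second children are edge-disjoint. Hence $0\le X\le c(T)$.

### 4.1 Credits

We define a *credit* $\kappa_v\in[0,\infty]$ at each non-root node, and put $\kappa'_v=(\kappa_v-c_v)^+$. A leaf has credit $\infty$ if it is in $U$, and 0 otherwise. At an inner node,
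$$\kappa_v=\min\{\kappa'_1+\kappa'_2,\ \kappa'_1+h'_1,\ \kappa'_2+h'_2\}, \tag{5}$$
except that we take a further minimum with $h_v$ if the representative of $v$ is covered.

Credits are increasing in $U$. We have $\kappa_v=0$ if $B_v\cap U=\emptyset$, and $\kappa_v=\infty$ exactly if $B_v\subseteq U$. Moreover,
$$\Pr[\kappa_v>h_v]\le q,\qquad\Pr[\kappa'_v>h'_v]\le q. \tag{6}$$

**Lemma 6** $f_T(U)\le\sum_v\min(\kappa_v,c_v)$.

**Proof.** Let $P$ be the part of this sum over the proper descendants of $v$. We show by induction that the uncovered leaves below $v$ can be joined

(i) to covered leaves or to $v$, at cost $P$;

(ii) to covered leaves, at cost $P+\kappa_v$.

Both statements are clear at a leaf. They pass to the upper end of the edge above $v$, with $P+\min(\kappa_v,c_v)$ and $\kappa'_v$ in place of $P$ and $\kappa_v$. Indeed, if $\kappa_v\ge c_v$, add the edge to (i). Otherwise use (ii) for both statements.

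At an inner node, (i) is the union of the children's solutions (i). For (ii), the first term of (5) is the union of their solutions (ii). The second term uses (ii) for child 1, (i) for child 2, and the path from $v$ to the nearest leaf of child 1. The third is symmetric. If the representative is covered, we may instead add the path to it to (i).

Statement (i) at the root proves the lemma. ◇

### 4.2 A potential for the credits

A *profile* for $q$ is a function on $[0,1]$ of the form
$$\psi(y)=g+\sum_{j\ge0}w_j(y-z_j)^+ ,$$
with finitely many terms, where $g,w_j\ge0$, $\sum_j w_j\le1$, and $0\le z_0\le q\le z_j\le1$ for $j\ge1$. The term $j=0$ may be absent.

A *certificate* for $\psi$ consists of symmetric, downward closed regions $\Omega_j\subseteq[0,1]^2$ with areas $|\Omega_0|=z_0$ and $|\Omega_j|\ge z_j$, such that
$$\frac g2+\sum_jw_j\Bigl(N_j(y)+\frac{|\Omega_j|-z_j}2\Bigr)\le\psi(y)\qquad(0\le y\le1). \tag{7}$$
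Here $N_j(y)$ is the area of $([0,y]\times[0,1])\setminus\Omega_j$. The left side of (7) is convex, with slopes in $[0,\sum_j w_j]$. So it suffices to check (7) at the points $z_j$.

**Lemma 7** *Let $\psi$ have a certificate. Let $Z_1,Z_2\in[0,h]$ be increasing functions of $U$, and let $Z=Z_1+Z_2$. Then*
$$\int_0^h\psi(\Pr[Z>\theta])\,d\theta+w_0\int_h^{2h}(\Pr[Z>\theta]-z_0)^+d\theta\le\sum_{i=1,2}\int_0^h\psi(\Pr[Z_i>\theta])\,d\theta .$$

**Proof.** We may assume $h=1$. The left side equals $g+\sum_jw_jM_j$, where
$$M_j=\max_\tau\bigl(\mathbb E\min(Z,\tau)-z_j\tau\bigr),$$
with $\tau\in[0,2]$ for $j=0$ and $\tau\in[0,1]$ for $j\ge1$. Now
$$\mathbb E\min(Z,\tau)=\mathbb EZ-\int_{-\infty}^\infty\Pr[Z_1>\theta,\ Z_2>\tau-\theta]\,d\theta .$$
By positive correlation, $M_j$ does not decrease when $Z_1,Z_2$ are replaced by independent copies.

Realize these copies as nonincreasing functions of the two coordinates of a uniform point in $[0,1]^2$. Bound $\min(Z,\tau)$ by $\tau$ on $\Omega_j$ and by $Z$ elsewhere. This gives
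$$M_j\le|\Omega_j|-z_j+\sum_{i=1,2}\int_0^1N_j(\Pr[Z_i>\theta])\,d\theta .$$
Apply (7). ◇

Put $K(y)=y-\psi(y)$, which is nondecreasing, and
$$\rho(q,\sigma)=K(q^\sigma)+2\psi(q^{2-\sigma}).$$

**Theorem 3** *If the profile $\psi$ for $q$ has a certificate, then*
$$\mathbb Ef_T(U)\le\sum_vc_v\,\rho(q,\sigma_v)+(\psi(q)-2g)X .$$

**Proof.** For a credit $\kappa$, write $y(\theta)=\Pr[\kappa>\theta]$ and $y(\infty)=\Pr[\kappa=\infty]$. Define
$$\Psi(\kappa,h)=\int_0^h\psi(y(\theta))\,d\theta+\int_h^\infty\bigl(\psi(y(\theta))-\psi(y(\infty))\bigr)d\theta .$$
This is finite and nonnegative. At a leaf, $\Psi(\kappa_v,h_v)=0$.

*An edge.* Shifting $\theta$ by $c_v$ and using (4), we get
$$\mathbb E\min(\kappa_v,c_v)+\Psi(\kappa'_v,h'_v)-\Psi(\kappa_v,h_v)=\int_0^{c_v}K(y(\theta))\,d\theta+2c_v\psi(y(\infty))\le c_v\,\rho(q,\sigma_v).$$

*An inner node.* Write $h=h'_1$ and $h^*=h'_2$. Let $y,y_1,y_2$ be the tail functions of $\kappa_v,\kappa'_1,\kappa'_2$. We claim that
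$$\Psi(\kappa_v,h)\le\Psi(\kappa'_1,h)+\Psi(\kappa'_2,h^*)+(\psi(q)-2g)(h^*-h). \tag{8}$$
By (6), $y(\theta)\le q$ for $\theta\ge h$. On $[0,q]$ we have $\psi(y)=g+w_0(y-z_0)^+$. We split the integral on the left of (8) into four parts.

*The range $[h,h^*)$.* It contributes at most $(\psi(q)-g)(h^*-h)$.

*The ranges $[0,h)$ and $[h^*,h^*+h)$.* Let $Z=\min(\kappa'_1,h)+\min(\kappa'_2,h)$, and let $0\le\theta<h$. By (5), $\kappa_v>\theta$ implies $Z>\theta$. Also $\kappa_v>h^*+\theta$ implies that both child credits exceed $\theta$ and that their sum exceeds $h+\theta$. Hence it implies $Z>h+\theta$. By Lemma 7, these two ranges contribute at most $\int_0^h(\psi(y_1)+\psi(y_2))$.

*The range $[h^*+h,2h^*)$.* By (5), $y(h^*+\theta)\le y_2(\theta)$. The contribution is at most $\int_h^{h^*}\psi(y_2)-g(h^*-h)$.

*The range $[2h^*,\infty)$.* For $\theta\ge h^*$, (5) gives $y(h^*+\theta)\le y_i(\theta)\le q$ for both $i$. If $\kappa_v$ is finite, then so is one of the child credits. Therefore
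$$y(h^*+\theta)-y(\infty)\le\sum_i\bigl(y_i(\theta)-y_i(\infty)\bigr).$$
It follows that
$$\psi(y(h^*+\theta))-\psi(y(\infty))\le\sum_i\bigl(\psi(y_i(\theta))-\psi(y_i(\infty))\bigr).$$
Indeed, if some $y_i(\infty)\le z_0$, the $i$-th term alone suffices. Otherwise the $i$-th term equals $w_0(y_i(\theta)-y_i(\infty))$ for both $i$, while the left side is at most $w_0(y(h^*+\theta)-y(\infty))$.

The four bounds add up to (8). Now sum the edge and node inequalities over $T$, drop the nonnegative potential at the root, and apply Lemma 6. ◇

## 5 The Performance Ratio

**Theorem 4** *The constant $1.2865$ is admissible.*

**Proof.** We choose a profile for each $q$ and integrate Theorem 3. Write
$$[u,v]=([0,u]\times[0,v])\cup([0,v]\times[0,u]),\qquad b=1-p^2 .$$
Note that $[q,1]$ has area $b$, and that $b-q=qp$. The terms of a profile are listed as triples $(z_j,w_j,\Omega_j)$.

*Range $0<q\le0.12$.* Take $g=2q^2p/(1+2q)$ and the terms
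$$\Bigl(q^2,\ \frac1{1+2q},\ [q,q]\Bigr),\qquad\Bigl(q,\ \frac{2q}{1+2q},\ [q,q]\cup[q/2,1]\Bigr).$$
The areas are $q^2$ and $q$, and $\psi(q)=qp$. At $y=q^2$ we have $(N_0,N_1)=(q^2p,0)$. At $y=q$ we have $(N_0,N_1)=(qp,qp/2)$. In both cases (7) is an equality.

*Range $0.12<q\le0.3$.* Put
$$a=q^2(3-2q),\quad e=\frac{q-a}{2p^2},\quad\omega=0.96\,p^3,\quad g=qp^2-\omega(q-a).$$
Here $q-a=qp(1-2q)$ and $0\le e\le q$. Take the terms
$$(a,\ \omega,\ [q,b]),\qquad(q,\ p-\omega,\ [q,b]\cup[e,1]),\qquad(b,\ q,\ [q,1]).$$
The areas are $a$, $q$ and $b$, and $\psi(q)=qp^2$. For $y\le q$ we have $N_0=yp^2$, $N_1=(y-e)^+p^2$ and $N_2=0$. This gives equality in (7) at $q$. Both sides have slope $p$ on $(q,b)$, so equality also holds at $b$. At $y=a$, (7) reads
$$\omega ap^2+(p-\omega)(a-e)^+p^2\le g/2 .$$
If $a>e$, this simplifies to $\omega\le p^3$. If $a\le e$, it simplifies to
$$0.96\,(1+2q-17q^2+28q^3-18q^4+4q^5)\le1 .$$
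The left side decreases on this range and is below $0.9984$ at $q=0.12$.

*Range $0.3<q\le0.625$.* Put
$$u=qp,\quad\gamma=\frac{u^2}{1-2u},\quad\zeta=p^2-\gamma,\quad\lambda=\frac q{1-u},\quad g=q\zeta .$$
There is no term $j=0$. Take the terms
$$(q,\ \zeta/p,\ [q,1]),\qquad(b,\ 1-\lambda-\zeta/p,\ [q,1]),\qquad(b+\gamma,\ \lambda,\ [q,1]\cup[b,b+\gamma]).$$
The weights are nonnegative, because $\zeta=p^4/(p^2+q^2)$ and $1-\lambda-\zeta/p=(\gamma-u^2/(1-u))/p$. The last area is $b+u^2+2u\gamma=b+\gamma\le1$.

At $y=q$, the left side of (7) is $g/2+(\zeta/p)u/2=g$. Its slope is $p-\lambda(u+\gamma)=\zeta/p$ on $(q,b)$, and $p-\lambda u=1-\lambda$ on $(b,b+\gamma)$. These are the slopes of $\psi$, so (7) is an equality at all three points.

*Range $q>0.625$.* Take $\psi=0$.

*Integration.* In all four ranges $\psi(q^2)=g$. Thus $\rho(q,0)=K(1)+2g$ and $\rho(q,1)=q+\psi(q)$. The table gives the relevant integrands, each followed by its integral over the range to within $10^{-6}$.

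| range of $q$ | $\rho(q,0)/q$ | $\rho(q,1)/q$ | $(\psi(q)-2g)/q$ |
|---|---|---|---|
| $(0,0.12]$ | $3-q-\frac3{1+2q}$; $0.030133$ | $1+p$; $0.232800$ | $q-2+\frac3{1+2q}$; $0.089867$ |
| $(0.12,0.3]$ | $1+p-1.92p^4(1-2q)$; $0.238387$ | $1+p^2$; $0.292824$ | $1.92p^4(1-2q)-p^2$; $-0.029011$ |
| $(0.3,0.625]$ | $1+p+\frac\gamma{1-u}$; $0.547334$ | $1+\zeta$; $0.385600$ | $-\zeta$; $-0.060600$ |
| $(0.625,1)$ | $1/q$; $0.470004$ | $1$; $0.375000$ | $0$ |
| total | $1.285858$ | $1.286224$ | $0.000256$ |

The third row is computed from the antiderivatives
$$\int\gamma\,dq=\frac{q^3}6-\frac{q^2+q}4+\frac{\arctan(2q-1)}4,$$
$$\int\frac{\gamma\,dq}{1-u}=\frac{q+\arctan(2q-1)}2-\frac2{\sqrt3}\arctan\frac{2q-1}{\sqrt3}.$$

Let $\bar\rho(\sigma)=\int_0^1\rho(q,\sigma)\,dq/q$. The table gives $\bar\rho(0)$ and $\bar\rho(1)$. We show that no intermediate value is larger than both.

*Intermediate values of $\sigma$.* The function
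$$P(\sigma)=2\int_0^1\bigl(\psi(q^{2-\sigma})-g\bigr)\frac{dq}q$$
is convex, and $P(0)=0$. By the table, $P(1)=\bar\rho(1)-1+\int_0^1(\psi(q)-2g)\,dq/q>0.286$. For $q\ge0.14$, the integrand of $P(1/2)$ vanishes; in the second range this is because $q^{3/2}\le a$. Hence
$$P(1/2)\le2\int_0^{0.12}(\sqrt q-q)\,dq+2\int_{0.12}^{0.14}\bigl(\sqrt q-q(3-2q)\bigr)^+dq<0.0411+0.0007<0.042 .$$

Let $\sigma\le1/2$. We always have $K(q^\sigma)\le K(1)$, and in the last range $K(q^\sigma)=q^\sigma\le1-\sigma p$. Since $\int_{0.625}^1p\,dq/q>0.095$,
$$\bar\rho(\sigma)\le\bar\rho(0)-0.095\,\sigma+2\sigma P(1/2)\le\bar\rho(0).$$

Let $\sigma\ge1/2$, and let $\psi'(q)$ be the right derivative at $q$ of the profile for $q$. In the four ranges it equals $1$, $p$, $\zeta/p$ and $0$. The function $K$ is concave and $q^\sigma$ is convex in $\sigma$, so
$$K(q^\sigma)-K(q)\le2(1-\sigma)(1-\psi'(q))(\sqrt q-q).$$
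Using $(q^{-1/2}-1)/p\ge1/2$ in the third range, we obtain
$$\int_0^1(1-\psi'(q))(q^{-1/2}-1)\,dq\le\int_{0.12}^{0.3}(\sqrt q-q)\,dq+\int_{0.3}^1(q^{-1/2}-1)\,dq-\frac12\int_{0.3}^{0.625}\zeta\,dq .$$
The right side is less than $0.0441+0.2046-0.03<0.22$. By convexity of $P$,
$$\bar\rho(\sigma)\le\bar\rho(1)+2(1-\sigma)\bigl(0.22-P(1)+P(1/2)\bigr)\le\bar\rho(1).$$

Thus $\bar\rho\le1.28623$ on $[0,1]$. Since $dt=-dq/q$ and $0\le X\le c(T)$, Theorem 3 gives
$$\int_0^\infty\mathbb Ef_T(U_t)\,dt\le1.28623\,c(T)+0.00027\,X\le1.2865\,c(T). \qquad ◇$$

Theorem 1 follows from Theorems 2 and 4 with $\varepsilon=0.0005$.

## 6 Open problems

Any smaller admissible constant would give, through Theorem 2, a smaller ratio in the same runtime. There is limited room in this direction, since [13] proves the lower bound $607/480\approx1.2646$ for their algorithm. Reaching $5/4$ seems to require a different rounding.

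The factor $W$ comes only from Lemma 4, and we do not know whether it can be made polylogarithmic for a deterministic algorithm. It also remains open to obtain a ratio below 1.3 with constants small enough for practice.
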